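\documentclass[final,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\sv}{\bm{s}}
\newcommand{\gv}{\bm{g}}
\newcommand{\ev}{\bm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\def\endstatement{\hfill$\square$}

\begin{document}

\begin{frontmatter}

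\title{The Optimal Order of Extrapolation-based Tracking for Time-varying Convex Optimization with Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a time-varying convex problem in $\R^n$ can be tracked from one noisy gradient per sampling period $\Ts$. The cost has $I\ge2$ bounded time derivatives, and nothing is assumed about its Hessian or its optimal trajectory. We determine the minimax asymptotic optimality gap, up to logarithmic factors, for every $n$ and $I$. It equals the nonparametric regression rate $\Ts^{I/(2I+1)}$ for $n\le2$, and the strictly slower rate $\Ts^{2nI/((5n-2)I+n+2)}$ for $n\ge3$. Hence, unlike in time-invariant stochastic convex optimization, the dimension enters the exponent. The optimal method integrates gradients along a spanning tree of candidate decisions and extrapolates the resulting cost differences in time. The matching lower bound holds for all randomized algorithms. We also solve the case of a static Hessian. There, over a fixed horizon, raising the extrapolation order improves the optimal rate exactly up to the order $2n/(n-2)$.
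\end{abstract}

\end{frontmatter}


\section{Introduction}\label{sec:intro}

Optimization problems fed by streaming data change while they are being solved, and their gradients are usually known only up to noise. We consider problems of the form
\begin{equation}\label{eq:problem}
	\mathsf{P}(t): \quad V(t) = \min_{\x \in X} f(\x;t), \qquad t\ge0,
\end{equation}
where $X\subset\R^n$ is a compact convex set with non-empty interior and $f$ is convex in $\x$. The problem is sampled at the times $t_k=k\Ts$. In each period an online algorithm receives a fixed number of noisy gradients and returns a decision $\x_k\in X$. Its \emph{tracking error} is
$$
	e_k := f(\x_k;t_k)-V(t_k).
$$

Prediction-correction methods exploit regularity in time to make the tracking error small. \citet{BCS} proposed to predict by polynomial extrapolation of the last $I$ \emph{costs}. This is attractive because costs can be smooth in time when minimizers are not. With exact gradients, strong convexity and enough solver steps, their method is within $O(\Ts^I)$ of the minimizer. Two difficulties remain. First, an extrapolated cost need not be convex, which they avoid by assuming that the Hessian does not depend on time. Second, their analysis has no noise, and in their experiment on real data a higher order brings only a modest gain. This raises a basic question: \emph{when gradients are noisy, how much is smoothness of order $I$ worth, with and without a static Hessian?}

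There is a natural guess. A scalar signal with $I$ bounded derivatives can be predicted from noisy samples with error $\Ts^{I/(2I+1)}$ \citep{Tsybakov}. Moreover, minimizing a fixed convex function from noisy gradients takes order $\varepsilon^{-2}$ samples in every dimension, just like estimating a scalar \citep{NY}. So one expects the tracking error $\Ts^{I/(2I+1)}$. We show that this guess is right only for $n\le2$. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item We determine the minimax asymptotic tracking error for general convex costs (Theorem~\ref{th:main}). Up to logarithmic factors it is $\Ts^{\alpha(n,I)}$, where
\begin{equation}\label{eq:alpha}
	\alpha(n,I)=\frac{I}{2I+1}\ \ (n\le2), \qquad
	\alpha(n,I)=\frac{2nI}{(5n-2)I+n+2}\ \ (n\ge3).
\end{equation}
With noisy cost values in place of gradients, the exponent is $2I/(5I+1)$ in every dimension. This is the limit of \eqref{eq:alpha} as $n\to\infty$, so the advantage of gradients over values fades as the dimension grows.

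\item We give a prediction method that attains these rates with one call to the current cost per period. It needs no static Hessian, no strong convexity and no differentiability in $\x$. The lower bound covers all randomized algorithms, including those that store past costs and use correction steps.

\item We solve the static Hessian case (Theorem~\ref{th:static}). The guess $\Ts^{I/(2I+1)}$ is then correct asymptotically in time. Over a fixed horizon, however, the optimal mean error is $\Ts^{J/(2J+1)}$ with $J=\min\{I,2n/(n-2)\}$ for $n\ge3$. As a consequence, $T^{3/5}$ is the best dynamic regret rate that holds in all dimensions, however smooth the drift.
\end{enumerate}

The exponent has a short explanation. At accuracy $\varepsilon$, the cost can be extrapolated over a window of length $\tau=\varepsilon^{1/I}$. Within one window, up to $M=\sqrt{\tau/\varepsilon}$ different decisions may be needed. For $n\ge2$, comparing the costs of $M$ points takes about $M^{1-2/n}\varepsilon^{-2}$ gradients, because nearby points are cheap to compare. Equating this number with $\tau/\Ts$ gives \eqref{eq:alpha}.

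\subsection{Related work}

Prediction-correction methods are surveyed by \citet{Survey}, and lower bounds for first-order tracking under bounded drift are given by \citet{Madden}. With exact gradients, \citet{SHARP} obtain any order by extrapolating minimizers. With noise, \citet{Cutler} analyze stochastic gradient methods for strongly convex costs. Higher-order stochastic methods appear in \citet{Regression} and in \citet[Table~61]{LongTails}. These higher-order results rely on smoothness of the optimal trajectory, which can fail under constraints or without strong convexity. We assume smoothness of the cost only.

The closest model is that of \citet{BGZ}, who bound the variation of convex costs in the uniform norm and prove that the minimax dynamic regret over $T$ rounds is of order $T^{2/3}$. This corresponds to $I=1$, for which both formulas in \eqref{eq:alpha} give $1/3$. Higher smoothness has been studied for bandits with finitely many arms, where the minimax regret is about $T^{(I+1)/(2I+1)}$ \citep{Jia,Suk}, in agreement with the guess above. To our knowledge, the optimal rate for convex costs was not known for any $I\ge2$.

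Several of our tools have a history. That about $\varepsilon^{-1/2}$ solutions approximate a concavely parameterized problem is due to \citet{Giesen}; see also \citet{MairalYu}. Stochastic methods for whole solution paths are studied by \citet{Dong}. Our estimator combines multilevel Monte Carlo \citep{Heinrich,Giles} with the classical scaling of power-weighted spanning trees \citep{Steele}, and \citet{HallYatchew} showed that derivative data can speed up nonparametric estimation. Our inner solver nests the three-point search of \citet{Agarwal}. The lower bounds use Assouad's method \citep{Tsybakov}, and Proposition~\ref{pr:dimension} hides a direction below a threshold, in the spirit of \citet{RisteskiLi}.

\smallskip
\noindent{\bf Organization.} Section~\ref{sec:background} fixes the model and describes a solver. Section~\ref{sec:method} presents the prediction method, and Section~\ref{sec:general} proves that it is optimal. Section~\ref{sec:static} treats static Hessians, and Section~\ref{sec:values} tabulates the exponents. The longer proofs are in the appendices.


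\section{Mathematical Background}\label{sec:background}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\ev_i$ for the coordinate vectors, and $\Delta$ for the diameter of $X$. We fix an interior point $\x_\circ$ of $X$ and set
$$
	\bar f(\x;t):=f(\x;t)-f(\x_\circ;t), \qquad \Gamma(\x;t):=f(\x;t)-V(t).
$$
All results concern sufficiently small $\Ts$. Unless stated otherwise, the symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $n$, $X$ and the fixed parameters $I,L,C,\sigma,N$ introduced below. The symbol $\tO$ also hides a power of $\log(1/\Ts)$ that depends only on $n$ and $I$. We write $a=\tTheta(b)$ if $a\gtrsim b$ and $a=\tO(b)$.

\subsection{Convex analysis}

Let $\varphi:X\to\R$ be convex and $L$-Lipschitz. A vector $\sv$ is a \emph{subgradient} at $\x$ if $\varphi(\y)\ge\varphi(\x)+\langle\sv,\y-\x\rangle$ for all $\y\in X$. For any choice of subgradients $\sv(\cdot)$ and any $\y,\z\in X$,
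\begin{equation}\label{eq:line}
	\varphi(\z)-\varphi(\y)=\int_0^1\langle \sv(\y+u(\z-\y)),\z-\y\rangle\,du .
\end{equation}
Indeed, the integrand is a subgradient of the restriction of $\varphi$ to the segment, so it equals the derivative of that restriction almost everywhere.

\subsection{Oracles and online algorithms}

\begin{definition}[Oracles]
Fix $\sigma>0$. A \emph{gradient oracle}, called at $(\x,t_j)$ with $\x\in X$, returns a random vector $\gv$. Conditionally on the call and on the past, its mean $\sv$ is a subgradient of $f(\cdot;t_j)$ at $\x$ with $\norm{\sv}\le L$, and $\E\norm{\gv-\sv}^2\le\sigma^2$. A \emph{value oracle} returns a number with conditional mean $f(\x;t_j)$ and conditional variance at most $\sigma^2$.
\end{definition}

\begin{definition}[Online algorithm]
Fix $N\ge1$. In period $k$, an \emph{online algorithm} makes at most $N$ adaptive calls, each with a time index $j\le k$, and then returns $\x_k\in X$. It may be randomized, and its memory and arithmetic are unrestricted.
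\end{definition}

To treat both oracles at once, we define
\begin{equation}\label{eq:gamma}
	\nu:=\begin{cases}\max\{0,1-2/n\} & \text{(gradient oracle)},\\ 1 & \text{(value oracle)},\end{cases}
	\qquad
	\gamma:=2+\frac1I+\frac\nu2\Big(1-\frac1I\Big).
\end{equation}
Then $1/\gamma=\alpha(n,I)$ for gradients and $1/\gamma=2I/(5I+1)$ for values.

\subsection{Convex minimization from inexact values}

Our predicted costs will be close to convex functions without being convex. We therefore need a solver that tolerates arbitrary small errors in the values.

\begin{lemma}[Solver]\label{lem:solver}
Let $\delta\in(0,1/2)$ and let $\varphi:X\to\R$ be convex and $L$-Lipschitz. There is a deterministic procedure that requests $\lesssim\log^n(1/\delta)$ values of $\varphi$, whatever the answers, and returns a point $\x\in X$. If every answer has error at most $\delta$, then $\varphi(\x)\le\min_X\varphi+9^n\delta$.
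\end{lemma}

\begin{proof}
First consider a convex function $h$ on a compact interval, which attains its minimum, has oscillation at most $L\Delta$, and is evaluated with error at most $\eta\ge\delta$. Evaluate it at the three quartile points of the current interval.

If two answers differ by more than $2\eta$, the true values are ordered in the same way. Discard the part of the interval beyond the worse point, on the side away from the better one. This removes at least a quarter of the interval and no minimizer. Otherwise the three true values differ by at most $4\eta$. By convexity the midpoint is then $8\eta$-optimal, and we return it.

After $j$ cuts, where $j$ is least with $2(3/4)^jL\Delta\le\delta$, evaluate both endpoints and return the one with the smaller answer. To see that this works, let $u^*$ be a minimizer. One end of the original interval is at least half its length away from $u^*$. By convexity, the current endpoint on that side is $\delta$-optimal, so the returned point is $3\eta$-optimal.

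Now we show by induction on $d$ that, on any non-empty slice of $X$ with $d$ free coordinates, we can find a $(9^d-1)\delta$-optimal point together with its value up to $\delta$. For $d=0$, one request suffices. For $d\ge1$, let $h(u)$ be the minimum of $\varphi$ on the sub-slice where the first free coordinate equals $u$. This function is convex, and the inductive procedure evaluates it with error $\eta=9^{d-1}\delta$. The search above returns some $u$. The point found on that sub-slice has error at most $8\eta+(9^{d-1}-1)\delta=(9^d-1)\delta$. Each level multiplies the number of requests by $\lesssim\log(1/\delta)$.
\end{proof}

This solver is chosen for its short proof. Solvers for approximately convex functions with polynomial dependence on $n$ are also known \citep{Belloni}.


\section{Prediction Algorithms}\label{sec:method}

\subsection{Methodology}\label{subsec:methodology}

Fix a small accuracy $\delta>0$ and put
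\begin{equation}\label{eq:parameters}
	\tau:=\Big(\frac{\delta}{\log^2(1/\delta)}\Big)^{1/I},\qquad
	\ell_0:=\frac{\tau}{\lceil\tau/\sqrt\delta\,\rceil},\qquad \delta':=9^n\delta .
\end{equation}
Divide time into windows $W_p=[p\tau,(p+1)\tau)$. On $W_0$ the method returns $\x_\circ$. For $p\ge1$, it spends the calls of $W_{p-1}$ on computing all the decisions for $W_p$. It splits $W_p$ into \emph{pending} intervals of length $\ell_0$, and applies two steps to each pending interval $[a,b)$.

\begin{itemize}[leftmargin=*]
\item \emph{Prediction}: run the solver of Lemma~\ref{lem:solver} on $\bar f(\cdot;a)$ and on $\bar f(\cdot;b)$, answering its requests with predicted values. Call the results $\y_a$ and $\y_b$.
\item \emph{Refinement}: predict $\bar f(\y_a;b)$ and $\bar f(\y_b;b)$. If the first exceeds the second by at most $5\delta'$, accept the interval and set $\x_k=\y_a$ for all $t_k\in[a,b)$. Otherwise reject it. Its two halves are then pending in the next generation.
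\end{itemize}

The intervals of one generation are processed in lockstep. A \emph{round} collects the next request of every running solver, or all the requests of the refinement step, and answers them together. We will show that, when the answers are $\delta$-accurate, there are at most $R\asymp\log^{n+1}(1/\delta)$ rounds, each with fewer than $M\asymp\sqrt{\tau/\delta}$ requests. If one of these caps would be exceeded, the method stops and returns $\x_\circ$ on $W_p$.

\subsection{Prediction methods}

It remains to answer a round of requests about the future from noisy calls to the current cost.

\subsubsection{Polynomial interpolation}

Let $\phi$ be a scalar function of class $C^I$. Let $s_1,\dots,s_I$ be equally spaced nodes with spacing $\vartheta$, and let $\lambda_1,\dots,\lambda_I$ be their Lagrange polynomials. If $|t-s_i|\le2\tau$ for all $i$, the product formula for $\lambda_i$ and the usual remainder formula give
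\begin{equation}\label{eq:lagrange}
	|\lambda_i(t)|\le\Big(\frac{2\tau}{\vartheta}\Big)^{I-1},\qquad
	\Big|\phi(t)-\sum_{i=1}^I\lambda_i(t)\phi(s_i)\Big|\le\frac{(2\tau)^I}{I!}\sup|\phi^{(I)}| .
\end{equation}

\subsubsection{Tree-based prediction}

Let $P$ consist of $\x_\circ$ and the requested points. By \eqref{eq:line}, one gradient estimates the cost difference between two points with variance proportional to their squared distance. We therefore connect $P$ by short edges.

\begin{lemma}\label{lem:tree}
Let $M\ge2$ and $\x_\circ\in P\subset X$ with $|P|\le M$. There is a tree on $P$, rooted at $\x_\circ$, with depth $\lesssim\log M$, whose edge lengths $|e|$ satisfy
$$
	S:=\sum_e|e|^2\lesssim M^{\max\{0,1-2/n\}}\log M .
$$
\end{lemma}
\begin{proof}
See \ref{proof:tree}.
\end{proof}

A \emph{sweep} of size $B\ge2M$ uses $IB$ consecutive periods, with one call in each. Its sampling times are split into $B$ \emph{combs}, each made of $I$ times with spacing $B\Ts$. The edge $e$ receives $B_e=\lceil B|e|^2/(2S)\rceil$ combs, which is possible because $\sum_eB_e\le B/2+M\le B$.

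Suppose $e$ goes from the parent $\y$ to the child $\z$. At each time of each of its combs, draw a fresh uniform $u\in[0,1]$, call the current cost at $\y+u(\z-\y)$, and record $\langle\gv,\z-\y\rangle$. Interpolate the $I$ records of each comb by a polynomial in time, and let $p_e$ be the average of these $B_e$ polynomials. The predicted cost is
\begin{equation}\label{eq:prediction}
	\hat f(\x;t):=\sum_{e\text{ on the path from }\x_\circ\text{ to }\x}p_e(t),\qquad \x\in P .
\end{equation}

With a value oracle no tree is used. Each $\x\in P$ receives $\lfloor B/M\rfloor$ combs of calls at $\x$. These give an averaged polynomial $p_{\x}$, and we set $\hat f(\x;t):=p_{\x}(t)-p_{\x_\circ}(t)$.

Each round consists of $Q$ sweeps of size $B$, where
\begin{equation}\label{eq:QB}
	Q:=\lceil8\log(MR/\delta)\rceil,\qquad B:=\Big\lfloor\frac{\tau}{2IQR\,\Ts}\Big\rfloor .
\end{equation}
Each request is answered by the median of its $Q$ predictions. By the choice of $B$, all $R$ rounds fit in one window.


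\section{Online Algorithms for General Costs}\label{sec:general}

We now state the assumptions, bound the error of the method, and show that no algorithm has a better exponent.

\subsection{Assumptions}

\begin{assumption}\label{as:convex}
For every $t\ge0$, the function $f(\cdot;t)$ is convex and $L$-Lipschitz on $X$, where $L>0$.
\end{assumption}

\begin{assumption}\label{as:time}
There are an integer $I\ge2$ and $C>0$ such that, for every $\x\in X$, the function $f(\x;\cdot)$ is of class $C^I$ and $|\partial_t^jf(\x;t)|\le C$ for $j=1,\dots,I$.
\end{assumption}

Assumption~\ref{as:time} involves cost values only. The prediction-correction literature usually bounds time derivatives of the gradient, as in
\begin{equation}\label{eq:gradient-smooth}
	\norm{\partial_t^j\nabla_{\x}f(\x;t)}\le C,\qquad j=1,\dots,I .
\end{equation}
This implies Assumption~\ref{as:time} for $\bar f$, with constant $C\Delta$. Replacing $f$ by $\bar f$ changes neither the gradients nor the tracking error.

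The \emph{minimax asymptotic tracking error} is
$$
	\Err(\Ts):=\inf_{\text{algorithms}}\ \sup_{f,\ \text{oracles}}\ \limsup_{k\to\infty}\E\,e_k ,
$$
where $f$ ranges over the costs satisfying Assumptions~\ref{as:convex} and~\ref{as:time}.

\subsection{Convergence}

The first lemma bounds the error of one sweep.

\begin{lemma}\label{lem:sweep}
Let Assumptions~\ref{as:convex} and~\ref{as:time} hold. Let $\x\in P$, and let $t\ge0$ be within $2\tau$ of all the times of a sweep. Conditionally on the history before the sweep,
$$
	\E\big(\hat f(\x;t)-\bar f(\x;t)\big)^2\lesssim
	\Big[\tau^{2I}+\Big(\frac{\tau}{B\Ts}\Big)^{2I-2}\frac{M^\nu}{B}\Big]\log^2M .
$$
\end{lemma}
\begin{proof}
See \ref{proof:sweep}.
\end{proof}

The second lemma limits how often a good decision can become bad. It takes the place of regularity of the optimal trajectory, which here may even be discontinuous. For $a\ge\ell>0$, define
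$$
	\omega_\ell(a):=2V(a)-V(a-\ell)-V(a+\ell)+C\ell^2 .
$$

\begin{lemma}\label{lem:concave}
Let Assumptions~\ref{as:convex} and~\ref{as:time} hold. For all $\x\in X$ and all integers $q\ge1$:
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\omega_\ell(a)\ge0$ and $\sum_{i=0}^{q-1}\omega_\ell(a+i\ell)\le2C\ell+qC\ell^2$;
\item $\Gamma(\x;a+\ell)\le2\Gamma(\x;a)+\omega_\ell(a)$;
\item $\Gamma(\x;t)\le\max\{\Gamma(\x;a),\Gamma(\x;a+\ell)\}+C\ell^2/4$ for $t\in[a,a+\ell]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{proof:concave}.
\end{proof}

Together, the two lemmas give the upper bound.

\begin{proposition}[Error bound]\label{pr:upper}
Let Assumptions~\ref{as:convex} and~\ref{as:time} hold. There is $c=c(n,I)$ such that the method of Section~\ref{sec:method}, with $\delta=\Ts^{1/\gamma}\log^c(1/\Ts)$, satisfies $\E\,e_k\lesssim\delta$ for every $k$ with $t_k\ge\tau$.
\end{proposition}
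\begin{proof}
See \ref{proof:upper}.
\end{proof}

\subsection{Optimality}

For the lower bound we build a convex cost whose minimizer, driven by a scalar linear term, visits $m^n$ well-separated points within a time $\tau$. One bit is hidden near each point, and the bits appear only shortly before they matter. We keep $m$ and $\tau$ as free parameters, since several results follow from different choices.

\begin{proposition}[General lower bound]\label{pr:lower}
Let $r=1$ for the gradient oracle and $r=0$ for the value oracle. There is a constant $c>0$ with the following property. Let $m\ge1$ be an integer, let $\tau\in(0,1]$, put $\varepsilon:=\tau m^{-2n}$, and suppose that
\begin{equation}\label{eq:conditions}
	\tau^{I-1}\ge m^{-2n},\qquad \tau\varepsilon^2m^{2r-n}\le\Ts\le c\,\tau m^{-n}.
\end{equation}
Then $\Err(\Ts)\gtrsim\varepsilon$. The bound holds already for Gaussian noise and $C^\infty$ costs whose Hessians have eigenvalues in $[c\,\tau m^{2-2n},1]$. If $\tau^{I-1}\ge m^{1-2n}$, these costs also satisfy \eqref{eq:gradient-smooth}.
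\end{proposition}
\begin{proof}
See \ref{proof:lower}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $n\ge1$, $I\ge2$ and $N\ge1$. Under Assumptions~\ref{as:convex} and~\ref{as:time},
$$
	\Err(\Ts)=\begin{cases}
	\tTheta\big(\Ts^{\alpha(n,I)}\big) & \text{for the gradient oracle},\\[2pt]
	\tTheta\big(\Ts^{2I/(5I+1)}\big) & \text{for the value oracle},
	\end{cases}
$$
with $\alpha(n,I)$ given by \eqref{eq:alpha}. The upper bounds are attained with one call to the current cost per period and without correction steps.
\end{theorem}
\begin{proof}
See \ref{proof:main}.
\end{proof}

\begin{remark}[Smooth gradients]\label{rem:gradient}
The loss for $n\ge3$ persists under the stronger condition \eqref{eq:gradient-smooth}. In Proposition~\ref{pr:lower}, take $r=1$ and $\tau^{I-1}=m^{1-2n}$. Then $\tau\varepsilon^2m^{2-n}=\varepsilon^{1/\alpha'}$, where
$$
	\alpha'=\frac{2nI-1}{(5n-2)I+n-1}.
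$$
The least admissible $m$ gives an error $\gtrsim\Ts^{\alpha'}$. The optimal exponent under \eqref{eq:gradient-smooth} thus lies in $[\alpha(n,I),\alpha']$. Moreover $\alpha'<I/(2I+1)$, since this is equivalent to $(I-1)((n-2)I-1)>0$.
\end{remark}

\begin{remark}[Strong convexity]
The hard costs are strongly convex, with a modulus that vanishes with $\Ts$. Theorem~\ref{th:main} therefore also gives the best rate that is uniform in the modulus. For a fixed modulus the situation is simpler. Taking $n=r=\tau=1$ and $m=\lceil\Ts^{-1/3}\rceil$ in Proposition~\ref{pr:lower} gives an error $\gtrsim\Ts^{2/3}$ for every $I$. Stochastic gradient methods attain this order without prediction \citep{Cutler}.
\end{remark}

The constants in Theorem~\ref{th:main} depend on $n$, and some dependence is unavoidable. Averaged stochastic gradient descent, restarted on windows of length $\ell$, has error of order $\sqrt{\Ts/\ell}+\ell$. This gives $\Ts^{1/3}$ with dimension-free constants, and no amount of smoothness improves on that.

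\begin{proposition}\label{pr:dimension}
There are $c,c'>0$, depending only on $I,L,C,\sigma,N$, such that the following holds. If $n\ge c'\Ts^{-1-I/3}$ and $X=\{\x\ge0:\sum_ix_i\le1\}$, then $\Err(\Ts)\ge c\,\Ts^{1/3}$ for the gradient oracle.
\end{proposition}
\begin{proof}
See \ref{proof:dimension}.
\end{proof}


\section{Online Algorithms for Static Hessians}\label{sec:static}

We now turn to the structure used by \citet{BCS}. Throughout this section the oracle is a gradient oracle.

\subsection{Problem formulation}

\begin{assumption}\label{as:static}
For every $t\ge0$, the function $f(\cdot;t)-f(\cdot;0)$ is affine.
\end{assumption}

For twice differentiable costs, this says exactly that the Hessian is static. It covers the regularized least-squares costs $\frac12\norm{\bm{D}\x-\bm{d}(t)}^2+f_0(\x)$.

Let $\Err_{\mathrm{st}}(\Ts)$ be the minimax asymptotic error under Assumptions~\ref{as:convex}--\ref{as:static}. This criterion allows unlimited time for learning the static part of the cost. We therefore also consider a fixed horizon. Let $\bar\Err_{\mathrm{st}}(\Ts)$ be the minimax value, over the same class, of the mean of $\E\,e_k$ over the sampling times in $[1,2]$. The interval $[0,1]$ serves as a warm-up.

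\subsection{Prediction methodology}\label{subsec:static-method}

Choose $r_0>0$ such that $\vv_i:=\x_\circ+r_0\ev_i\in X$ for $i=1,\dots,n$. Assumption~\ref{as:static} gives
\begin{equation}\label{eq:split}
	\bar f(\x;t)=\bar f(\x;0)+\sum_{i=1}^n\frac{(\x-\x_\circ)_i}{r_0}\big(\bar f(\vv_i;t)-\bar f(\vv_i;0)\big).
\end{equation}
So only $n$ scalar signals have to be extrapolated, and all other calls can go to the stored cost $f(\cdot;0)$. The method uses the parameters \eqref{eq:parameters} and a mesh size $w$.

\begin{itemize}[leftmargin=*]
\item \emph{Initialization}: use the tree of Lemma~\ref{lem:tree} to estimate $\bar f(\cdot;0)$ on a $w$-net of $X$ that contains $\x_\circ,\vv_1,\dots,\vv_n$.
\item \emph{Prediction}: in the first half of each window, run one round of sweeps on $\{\x_\circ,\vv_1,\dots,\vv_n\}$. In the second half, run the solver on \eqref{eq:split} at each time $a$ of the $\ell_0$-grid of the next window, and use its output on $[a,a+\ell_0)$. Each requested value $\bar f(\x;0)$ is estimated along a single edge from the nearest net point.
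\end{itemize}

\subsection{Convergence analysis}

\begin{theorem}\label{th:static}
Let $J:=I$ for $n\le2$, and $J:=\min\{I,\,2n/(n-2)\}$ for $n\ge3$. Then
$$
	\Err_{\mathrm{st}}(\Ts)=\tTheta\big(\Ts^{I/(2I+1)}\big),\qquad
	\bar\Err_{\mathrm{st}}(\Ts)=\tTheta\big(\Ts^{J/(2J+1)}\big).
$$
\end{theorem}
\begin{proof}
See \ref{proof:static}.
\end{proof}

By Theorems~\ref{th:main} and~\ref{th:static}, the static Hessian assumption can be dropped without changing the asymptotic exponent if and only if $n\le2$.

We close with the protocol of \citet{BGZ}. There $\x_k$ is chosen first, and a single noisy gradient is then observed at $(\x_k,t_k)$. The \emph{dynamic regret} is $\sum_{k=0}^{T}\E\,e_k$, where we take $T=\lfloor2/\Ts\rfloor$.

\begin{corollary}\label{cor:regret}
Under Assumptions~\ref{as:convex} and~\ref{as:time}, restarted projected stochastic gradient descent has dynamic regret $O(T^{3/5})$, with a constant that depends only on $\Delta,L,C,\sigma$. For every $n\ge3$ and every $I$, every algorithm has worst-case dynamic regret $\gtrsim T^{(3n-2)/(5n-2)}$, even under Assumption~\ref{as:static}. Hence $3/5$ is the smallest exponent valid in all dimensions.
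\end{corollary}
\begin{proof}
See \ref{proof:regret}.
\end{proof}

In particular, the finite-armed rate $T^{(I+1)/(2I+1)}$ fails for convex costs when $n\ge3$ and $I>2n/(n-2)$.


\section{Numerical Values of the Exponents}\label{sec:values}

Table~\ref{tab:exponents} evaluates the formulas above. For $n\ge3$ the exponent stays bounded away from the time-invariant value $1/2$, however smooth the drift.

\begin{table}[!ht]
\centering
\caption{Optimal exponent of $\Ts$ in Theorem~\ref{th:main}, and largest useful order over a fixed horizon in Theorem~\ref{th:static}.}
\label{tab:exponents}
\footnotesize
\begin{tabular}{lccccc}
	\toprule
	 & $I=2$ & $I=3$ & $I=4$ & $I\to\infty$ & Largest useful order\\
	\midrule
	Gradients, $n\le2$ & $2/5$ & $3/7$ & $4/9$ & $1/2$ & $\infty$\\
	Gradients, $n=3$ & $12/31$ & $9/22$ & $8/19$ & $6/13$ & $6$\\
	Gradients, $n=4$ & $8/21$ & $2/5$ & $16/39$ & $4/9$ & $4$\\
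	Gradients, $n=6$ & $3/8$ & $9/23$ & $2/5$ & $3/7$ & $3$\\
	Values, any $n$ & $4/11$ & $3/8$ & $8/21$ & $2/5$ & --\\
	\bottomrule
\end{tabular}
\end{table}

These results concern orders as $\Ts\to0$. The constants and logarithmic factors of our method are large, and we make no claim about its practical performance. We have not determined the exact logarithmic factors, the exact exponent under \eqref{eq:gradient-smooth} for $n\ge3$, or the exact dynamic regret in a fixed dimension for $I\ge3$.

\appendix


\section{Proofs of Sections~\ref{sec:method} and~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{proof:tree}

Here $\nu=\max\{0,1-2/n\}$. Let $P_0=\{\x_\circ\}$ and $l_0=\lceil\log_2M\rceil$. For $l=1,\dots,l_0$, extend $P_{l-1}$ to a maximal subset $P_l\subset P$ with pairwise distances greater than $\Delta2^{-l}$. Put $P_{l_0+1}=P$. Join each point of $P_l\setminus P_{l-1}$ to a nearest point of $P_{l-1}$. By maximality, this edge has length at most $\Delta2^{1-l}$. The resulting tree has depth at most $l_0+1$.

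For $l\le l_0$, a comparison of volumes gives
$$
	|P_l|\le\min\{M,(3\cdot2^l)^n\}\le M^\nu(3\cdot2^l)^2 .
$$
So level $l$ contributes at most $36\Delta^2M^\nu$ to $S$. The last level contributes at most $M\Delta^24^{-l_0}\le\Delta^2$. \endstatement

\subsection{Proof of Lemma~\ref{lem:sweep}}\label{proof:sweep}

For the edge $e$ from $\y$ to $\z$, let $\phi_e(s)=f(\z;s)-f(\y;s)$. Then $|\phi_e^{(I)}|\le2C$, and the functions $\phi_e$ along the path to $\x$ sum to $\bar f(\x;\cdot)$. By \eqref{eq:line}, a record for $e$ at time $s$ equals $\phi_e(s)$ plus a martingale difference with variance at most $(L^2+\sigma^2)|e|^2$.

Without these noise terms, \eqref{eq:lagrange} gives $|p_e(t)-\phi_e(t)|\lesssim\tau^I$. The bias of \eqref{eq:prediction} is therefore $\lesssim\tau^I\log M$.

The noise terms are orthogonal, and their weights are fixed before the sweep. By \eqref{eq:lagrange}, the edge $e$ contributes a variance of at most
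$$
	I\Big(\frac{2\tau}{B\Ts}\Big)^{2I-2}\frac{(L^2+\sigma^2)|e|^2}{B_e}
	\lesssim\Big(\frac{\tau}{B\Ts}\Big)^{2I-2}\frac SB .
$$
Summing over the $\lesssim\log M$ edges of the path and using Lemma~\ref{lem:tree} proves the claim.

For the value oracle, the same argument gives a bias $\lesssim\tau^I$ and a variance $\lesssim(\tau/(B\Ts))^{2I-2}M/B$. \endstatement

\subsection{Proof of Lemma~\ref{lem:concave}}\label{proof:concave}

Since $|\partial_t^2f|\le C$, we have $f(\x;a+\ell)+f(\x;a-\ell)\le2f(\x;a)+C\ell^2$. Equivalently,
$$
	\Gamma(\x;a+\ell)+\Gamma(\x;a-\ell)\le2\Gamma(\x;a)+\omega_\ell(a).
$$
As $\Gamma\ge0$, this gives (ii). Taking for $\x$ a minimizer at time $a$ gives $\omega_\ell(a)\ge0$. The sum in (i) telescopes to
$$
	\big[V(a)-V(a-\ell)\big]-\big[V(a+q\ell)-V(a+(q-1)\ell)\big]+qC\ell^2,
$$
and $V$ is $C$-Lipschitz. This proves (i).

For (iii), let $\y$ be a minimizer at time $t$. The function $f(\x;\cdot)-f(\y;\cdot)$ is at most $\Gamma(\x;\cdot)$, with equality at $t$. Its second derivative is bounded by $2C$, so it exceeds its chord on $[a,a+\ell]$ by at most $C\ell^2/4$. \endstatement

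\subsection{Proof of Proposition~\ref{pr:upper}}\label{proof:upper}

For small $\Ts$ we have $\delta\le\tau\le1$ and $\ell_0\le\sqrt\delta$. Fix $p\ge1$. Suppose first that every answer given while preparing $W_p$ has error at most $\delta$. By Lemma~\ref{lem:solver}, each pending interval $[a,b)$, of length $\ell$, then has $\Gamma(\y_a;a)\le\delta'$ and $\Gamma(\y_b;b)\le\delta'$.

\emph{Accepted intervals.} If the interval is accepted, then $\Gamma(\y_a;b)\le5\delta'+2\delta+\delta'\le8\delta'$. By Lemma~\ref{lem:concave}(iii), $\Gamma(\y_a;t)\le8\delta'+C\delta/4$ on the whole interval.

\emph{Rejected intervals.} If it is rejected, then $\Gamma(\y_a;b)>5\delta'-2\delta\ge3\delta'$. By Lemma~\ref{lem:concave}(ii), $\omega_\ell(a)>\delta'\ge\delta$. By Lemma~\ref{lem:concave}(i), the non-negative numbers $\omega_\ell(a)$ sum to at most $3C\ell$ over the $\ell$-grid of $W_p$. So the number of rejected intervals of length $\ell$ is at most
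$$
	\min\Big\{\frac\tau\ell,\frac{3C\ell}{\delta}\Big\}\le\sqrt{3C\tau/\delta},
$$
and there are none once $3C\ell<\delta$.

The first generation has at most $2\sqrt{\tau/\delta}$ intervals. Hence there are $\lesssim\log(1/\delta)$ generations, each with at most
$$
	M_0:=\big\lceil2(1+\sqrt{3C})\sqrt{\tau/\delta}\,\big\rceil
$$
intervals. Each interval makes at most two requests per round, and each generation takes $\lesssim\log^n(1/\delta)$ rounds. The caps $M=2M_0+1$ and a suitable $R\asymp\log^{n+1}(1/\delta)$ are therefore respected, and $e_k\lesssim\delta$ throughout $W_p$.

\emph{Accuracy of the answers.} We have $\Ts\le\delta^\gamma\le\delta^{2+1/I}$ and $M\lesssim\delta^{-1/2}$, so \eqref{eq:QB} gives $B\ge2M$ for small $\Ts$. Also $\tau/(B\Ts)\lesssim QR$. By \eqref{eq:gamma} and \eqref{eq:parameters}, $M^\nu/\tau\lesssim\delta^{2-\gamma}\log(1/\delta)$. Lemma~\ref{lem:sweep} then bounds the mean squared error of one sweep by a constant times
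$$
	\frac{\delta^2}{\log^2(1/\delta)}+\delta^2\cdot\Ts\delta^{-\gamma}\log^{c'}(1/\delta),
$$
where $c'$ depends only on $n$ and $I$. Choose $c=c'$. Since $\gamma>2$, the mean squared error is then at most $\delta^2/4$ for small $\Ts$.

By Markov's inequality, each sweep errs by more than $\delta$ on a given request with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the median errs by more than $\delta$ with probability at most $e^{-Q/8}\le\delta/(MR)$. At most $MR$ requests are answered, so all answers are accurate with probability at least $1-\delta$. On the remaining event $e_k\le L\Delta$. Thus $\E\,e_k\lesssim\delta$. \endstatement

\subsection{Two supporting results}

The first is a form of Assouad's lemma. For a finite set $\mathcal D$ and $\theta\in\{\pm1\}^{\mathcal D}$, let $\theta^d$ be $\theta$ with the sign $d$ flipped.

\begin{lemma}\label{lem:assouad}
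Consider costs $f_\theta$ with gaps $\Gamma_\theta$, an algorithm, and indices $k_d\le\bar k$ for $d\in\mathcal D$. Let $\mathbb P_\theta$ be the law of the history up to the end of period $\bar k$. Suppose that, for all $\theta$, $d$ and $\x\in X$,
$$
	\Gamma_\theta(\x;t_{k_d})+\Gamma_{\theta^d}(\x;t_{k_d})\ge\varepsilon',
	\qquad
	\frac1{|\mathcal D|}\sum_{d'\in\mathcal D}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{d'}})\le\frac12 .
$$
Then the average of $\E_\theta\,e_{k_d}$ over $\theta$ and $d$ is at least $\varepsilon'/4$.
\end{lemma}

\begin{proof}
Integrating the first inequality against the minimum of the two laws gives $\E_\theta e_{k_d}+\E_{\theta^d}e_{k_d}\ge\varepsilon'(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^d}))$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.
\end{proof}

We apply the lemma with independent isotropic Gaussian noise of total variance $\sigma^2$. By the chain rule, the divergence is then a constant times the expected sum, over the calls, of the squared difference between the two mean answers.

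We also use the following observation. Suppose that, for a random cost, the expected error is at least $\varepsilon'$ for infinitely many $k$. Since $e_k\le L\Delta$, the reverse Fatou lemma yields a fixed cost with $\limsup_k\E\,e_k\ge\varepsilon'$.

From now on, $\chi:\R\to[0,1]$ is a fixed $C^\infty$ function that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. The second result is the usual nonparametric lower bound.

\begin{lemma}\label{lem:linear}
For the gradient oracle, $\Err(\Ts)$, $\Err_{\mathrm{st}}(\Ts)$ and $\bar\Err_{\mathrm{st}}(\Ts)$ are all $\gtrsim\Ts^{I/(2I+1)}$.
\end{lemma}

\begin{proof}
Let $\tau=\Ts^{1/(2I+1)}$ and $f(\x;t)=c_1\tau^Ix_1\sum_{p\ge1}\theta_p\chi(t/\tau-3p)$, with independent uniform signs $\theta_p$. For a small constant $c_1>0$, Assumptions~\ref{as:convex}--\ref{as:static} hold.

Let $t_k\in[3p\tau,(3p+1)\tau]$ and fix all signs except $\theta_p$. The gaps for the two values of $\theta_p$ sum to $c_1\tau^I$ times the width of $X$ in the direction $\ev_1$. Only $\lesssim\tau/\Ts$ calls up to period $k$ depend on $\theta_p$. So the divergence is $\lesssim c_1^2\tau^{2I+1}/\Ts=c_1^2$, which is at most $1/2$ for small $c_1$.

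By Lemma~\ref{lem:assouad} with $|\mathcal D|=1$, the expected error at $t_k$ is $\gtrsim\tau^I$. There are infinitely many such $t_k$, and they make up a constant fraction of the sampling times in $[1,2]$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:lower}}\label{proof:lower}

Translating and dilating $\x$ changes $L$, $\sigma$ and the bounds on derivatives in $\x$ only by constant factors. We may therefore assume that $[-2,2]^n\subset X\subset[-R_0,R_0]^n$.

\emph{Step 1: a convex function with a winding valley.} Let $K=8m$ and $\phi_i(u)=\sin(2\pi K^{i-1}u)$. Put $A=\big(1+4\pi^2(n-1)(R_0+2)\big)K^{2n-2}$ and
$$
	F(\x)=\frac A2x_1^2+\frac12\sum_{i=2}^n\big(x_i-\phi_i(x_1)\big)^2 .
$$
Both $(\phi_i')^2$ and $|\phi_i''|$ are at most $4\pi^2K^{2n-2}$. Using $(a-b)^2\ge a^2/2-b^2$, we get, for $\x\in X$ and $\vv\in\R^n$,
$$
	\vv^\top\nabla^2F(\x)\vv=Av_1^2+\sum_{i=2}^n\Big[(v_i-\phi_i'v_1)^2-(x_i-\phi_i)\phi_i''v_1^2\Big]\ge\frac12\norm{\vv}^2 .
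$$
The gradient and Hessian of $F$ have norm $\lesssim A$ on $X$. Also, $F$ is quadratic in $x_n$ with second derivative $1$; for $n=1$ this holds because $A=1$. The curve $\z(u)=(u,\phi_2(u),\dots,\phi_n(u))$ satisfies
\begin{equation}\label{eq:curve}
	\nabla F(\z(u))=Au\,\ev_1,\qquad \norm{\z'(u)}\le2\pi\sqrt n\,K^{n-1}.
\end{equation}

\emph{Step 2: separated points on the curve.} For $d\in\mathcal D:=\{0,\dots,m-1\}^n$, let $u_d=\sum_{i=1}^nd_iK^{-i}$ and $\z_d=\z(u_d)$. The fractional part of $K^{i-1}u_d$ lies in
$$
	\big[d_i/K,\ (d_i+\tfrac18)/K\big]\subset[0,\tfrac18].
$$
On $[0,\frac18]$, the function $\sin(2\pi\,\cdot)$ has slope at least $1$. So if $d_i\ne d_i'$, the $i$-th coordinates of $\z_d$ and $\z_{d'}$ differ by at least $7/(8K)$. The closed balls $\mathcal B_d$ with centers $\z_d$ and radius $w=1/(3K)$ are therefore disjoint, and they lie in $X$.

\emph{Step 3: the costs.} Fix a $C^\infty$ function $\psi$ supported in the unit ball, such that $\norm{\nabla^2\psi}\le1/4$ and $\psi(\vv)=\eta v_n$ for $\norm{\vv}\le1/2$. This is possible for a small constant $\eta\in(0,1/4]$. Put $\psi_d(\x)=w^2\psi((\x-\z_d)/w)$.

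Let $c_1>0$ be a small constant, $\mu=c_1\tau/A$ and $s_p=2\pi p$. With independent uniform signs $\theta_{p,d}$, define
\begin{equation}\label{eq:hard}
	f_\theta(\x;t)=\mu F(\x)-c_1x_1\sin t+\mu\sum_{p\ge1}\chi\Big(\frac{t-s_p}{\tau}\Big)\sum_{d\in\mathcal D}\theta_{p,d}\,\psi_d(\x).
\end{equation}
The terms of the double sum have disjoint supports. Hence the Hessian has eigenvalues at least $\mu/4\asymp c_1\tau m^{2-2n}$, and the gradient and Hessian have norm $\lesssim c_1$. Since $\mu w^2\asymp c_1\varepsilon$, for $1\le j\le I$ we have
$$
	|\partial_t^jf_\theta|\lesssim c_1\big(1+\tau^{1-I}m^{-2n}\big),\qquad
	\norm{\partial_t^j\nabla_{\x}f_\theta}\lesssim c_1\big(1+\tau^{1-I}m^{1-2n}\big).
$$
The hidden constants do not depend on $c_1$. For small $c_1$, Assumptions~\ref{as:convex} and~\ref{as:time} hold, and so do the additional properties in the statement.

\emph{Step 4: each sign matters.} Fix $p$ and all signs with a different first index. Let $c_2=1/(24\pi\sqrt n)$ and
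$$
	U_d=\big\{s_p+\arcsin(\tau u):\ u_d\le u\le u_d+c_2K^{-n}\big\}\subset[s_p,s_p+\tau].
$$
These intervals are disjoint and have length at least $c_2\tau K^{-n}$. If $c$ in \eqref{eq:conditions} is small, each of them contains $\gtrsim\tau m^{-n}/\Ts$ sampling times, and in particular at least one.

Let $t\in U_d$, and let $u$ be the corresponding parameter, so that $c_1\sin t=\mu Au$. By \eqref{eq:curve}, $\norm{\z(u)-\z_d}\le w/4$. Let $f_\pm$ be the costs at time $t$ with $\theta_{p,d}=\pm1$ and all other signs fixed, and let $\Gamma_\pm$ be their gaps.

The average $f^\circ=(f_++f_-)/2$ is convex and equals $\mu(F(\x)-Aux_1)$ on $\mathcal B_d$. By \eqref{eq:curve}, it is minimized at $\z(u)$. The points $\z(u)\mp\eta w\ev_n$ lie within $w/2$ of $\z_d$, where $\psi_d$ is affine. Thus
$$
	f_\pm\big(\z(u)\mp\eta w\ev_n\big)=f^\circ(\z(u))+\tfrac12\mu\eta^2w^2\pm\mu\psi_d(\z(u))-\mu\eta^2w^2 .
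$$
Adding the two identities gives $\min f_++\min f_-\le2\min f^\circ-\mu\eta^2w^2$. Therefore
\begin{equation}\label{eq:separation}
	\Gamma_+(\x)+\Gamma_-(\x)\ge\mu\eta^2w^2\qquad\text{for all }\x\in X .
\end{equation}

\emph{Step 5: most signs cannot be learned in time.} Consider the history up to time $s_p+\tau$. Calls made before time $s_p-\tau$ do not depend on the signs $\theta_{p,d}$, and there are at most $N(2\tau/\Ts+1)$ later calls.

Flipping $\theta_{p,d}$ changes the mean answer only for calls in $\mathcal B_d$, and then by $\lesssim\mu w^{2-r}\asymp c_1\varepsilon m^r$. Each call lies in at most one ball. By \eqref{eq:conditions},
$$
	\frac1{m^n}\sum_{d\in\mathcal D}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^d})
	\lesssim\frac{\tau}{\Ts}\,c_1^2\varepsilon^2m^{2r-n}\le c_1^2 .
$$
Fix $c_1$ so small that the left-hand side is at most $1/2$. By Lemma~\ref{lem:assouad} and \eqref{eq:separation}, for any choice of sampling times $t_{k_d}\in U_d$,
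\begin{equation}\label{eq:average}
	\frac1{m^n}\sum_{d\in\mathcal D}\E\,e_{k_d}\ge\frac{\mu\eta^2w^2}4\gtrsim\varepsilon,
\end{equation}
where the expectation includes the signs. This holds for every $p$, so the observation after Lemma~\ref{lem:assouad} completes the proof. \endstatement

\subsection{Proof of Theorem~\ref{th:main}}\label{proof:main}

The upper bounds are Proposition~\ref{pr:upper}. For the gradient oracle with $n\le2$, the lower bound is Lemma~\ref{lem:linear}.

In the remaining cases $\nu=1-2r/n$. Apply Proposition~\ref{pr:lower} with $\tau=m^{-2n/(I-1)}$. Then $\tau=\varepsilon^{1/I}$ and $m^n=\varepsilon^{-(1-1/I)/2}$, so
$$
	\tau\varepsilon^2m^{2r-n}=\tau\varepsilon^2(m^n)^{-\nu}=\varepsilon^\gamma .
$$
Let $m$ be the least integer with $\varepsilon^\gamma\le\Ts$. Since $\varepsilon$ is a fixed negative power of $m$, we have $\varepsilon\asymp\Ts^{1/\gamma}$. The last inequality in \eqref{eq:conditions} holds for small $\Ts$, because $\tau m^{-n}\ge\varepsilon$ and $\gamma>2$. Hence $\Err(\Ts)\gtrsim\Ts^{1/\gamma}$. \endstatement

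\subsection{Proof of Proposition~\ref{pr:dimension}}\label{proof:dimension}

In this proof no constant depends on $n$. Let $\varepsilon=c_2\Ts^{1/3}$, $\rho=\varepsilon^I$ and $a(t)=-c_1t\chi(t)$, with small constants $c_1,c_2>0$. Fix a $C^\infty$ function $\lambda:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For an index $i$, define
$$
	h_i(\x;t)=a(t)\Big[\max\{x_i-\rho,0\}+\lambda(t/\varepsilon)\min\{x_i,\rho\}\Big].
$$
The bracket is convex in $\x$, and it equals $x_i$ for $t\ge0$. Since $a(t)\ge0$ for $t\le0$, the function $h_i(\cdot;t)$ is always convex. Its time derivatives up to order $I$ are $O(c_1)$, because $\rho\varepsilon^{-I}=1$. So $f(\x;t)=\sum_{p\ge1}h_{i_p}(\x;t-3p)$ satisfies Assumptions~\ref{as:convex} and~\ref{as:time}. Take the $i_p$ independent and uniform in $\{1,\dots,n\}$.

For times with $|t-3p|\le\varepsilon$, take a subgradient $\sv$ with $\norm{\sv}\le c_1\varepsilon$. The oracle returns $\sv/\varepsilon^2$ with probability $\varepsilon^2$, and zero otherwise. Its variance is at most $c_1^2\le\sigma^2$. At other times it returns an exact subgradient, chosen to be zero when $t\in[3p-1,3p-\varepsilon)$ and $x_{i_p}\le\rho$.

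Compare the true run, up to time $3p+\varepsilon$, with the run in which all calls about times in $[3p-1,3p+\varepsilon]$ are answered by zero. The second run is independent of $i_p$. It makes $O(1/\Ts)$ such calls, and each has at most $1/\rho$ coordinates above $\rho$. The two runs therefore differ with probability
$$
	O\Big(\frac1{n\rho\Ts}\Big)+O\Big(\frac{\varepsilon^3}{\Ts}\Big)\le\frac14,
$$
if $c_2$ is small and then $c'$ is large.

Let $t_k$ be the last sampling time up to $3p+\varepsilon$, so that $t_k\ge3p+\varepsilon/2$. In the second run, the coordinate $i_p$ of $\x_k$ exceeds $1/2$ with probability at most $1/n$. Hence $e_k\ge c_1\varepsilon/4$ with probability at least $1/2$ in the true run. This holds for every $p$, and the observation after Lemma~\ref{lem:assouad} applies. \endstatement


\section{Proofs of Section~\ref{sec:static}}

\subsection{Proof of Theorem~\ref{th:static}}\label{proof:static}

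Note that $1/J=\max\{1/I,\nu/2\}$.

\emph{Lower bounds.} By Lemma~\ref{lem:linear}, it remains to show that $\bar\Err_{\mathrm{st}}(\Ts)\gtrsim\Ts^{2n/(5n-2)}$ for $n\ge3$. Use the construction of \ref{proof:lower} with $\tau=1$ and $m=\lceil\Ts^{-1/(5n-2)}\rceil$. These satisfy \eqref{eq:conditions} with $r=1$, and $\varepsilon\asymp\Ts^{2n/(5n-2)}$. Replace \eqref{eq:hard} by
$$
	f_\theta(\x;t)=\mu F(\x)-c_1x_1\sin(t-1)+\mu\sum_{d\in\mathcal D}\theta_d\psi_d(\x),
$$
which satisfies Assumptions~\ref{as:convex}--\ref{as:static}.

Steps 4 and 5 apply with $s_p$ replaced by $1$, since at most $N(2/\Ts+1)$ calls are made up to time $2$. In \eqref{eq:average}, let $t_{k_d}$ be the sampling time in $U_d$ with the smallest expected error. The intervals $U_d\subset[1,2]$ are disjoint, and each contains $\gtrsim m^{-n}/\Ts$ sampling times. So the mean error on $[1,2]$ is $\gtrsim\varepsilon$.

\emph{Upper bound on the fixed horizon.} Use the method of Section~\ref{subsec:static-method} with $w=\delta^{1/(2n)}$. For calls to the stored cost, the records of an edge are simply averaged. The proof of Lemma~\ref{lem:sweep} then applies with no bias and no Lagrange weights. Taking medians makes all estimates used for a given window $\delta$-accurate with probability at least $1-\delta$, at a logarithmic cost. The numbers of calls needed are as follows.
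\begin{itemize}[leftmargin=*]
\item The net has $M\lesssim w^{-n}=\delta^{-1/2}$ points. The initialization takes $\tO(M+M^\nu\delta^{-2})=\tO(\delta^{-2-\nu/2})$ calls.
\item The sweeps on $n+1$ points, spread over half a window, take $\tO(\delta^{-2})$ calls per window by Lemma~\ref{lem:sweep}. This is $\tO(\delta^{-2-1/I})$ per unit time.
\item The solvers make $\tO(1/\ell_0)=\tO(\delta^{-1/2})$ requests per unit time, each taking $\tO(w^2\delta^{-2})$ calls. This is $\tO(\delta^{-5/2+1/n})$ per unit time, and $5/2-1/n\le2+\nu/2$.
\end{itemize}
Hence, for some $\delta=\tO(\Ts^{J/(2J+1)})$, the initialization ends before time $1/2$, and the other calls fit in their half-windows.

When the estimates are accurate, \eqref{eq:split} gives values with error $\lesssim\delta$. The solver, run with this tolerance, returns $\y_a$ with $\Gamma(\y_a;a)\lesssim\delta$. By Lemma~\ref{lem:concave}(ii) and (iii),
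$$
	\E\,e_k\lesssim\delta+\omega_{\ell_0}(a)\qquad\text{for }t_k\in[a,a+\ell_0).
$$
Each grid interval contains $\lesssim\ell_0/\Ts$ sampling times. By Lemma~\ref{lem:concave}(i), the mean error on $[1,2]$ is $\lesssim\delta+\ell_0\sum_a\omega_{\ell_0}(a)\lesssim\delta+\ell_0^2\lesssim\delta$.

\emph{Asymptotic upper bound.} Take $w=\delta$. The initialization lasts a finite time, which does not affect the limit. Afterwards the estimate at the nearest net point is within $(1+L)\delta$ of $\bar f(\x;0)$, so the solver needs no calls of its own. We can therefore run it for every sampling time of the next window. The union bound over these times costs only a logarithmic factor. The sweeps on $n+1$ points are the only remaining calls, and they fit for some $\delta=\tO(\Ts^{I/(2I+1)})$. Thus $\limsup_k\E\,e_k\lesssim\delta$. \endstatement

\subsection{Proof of Corollary~\ref{cor:regret}}\label{proof:regret}

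A strategy in this protocol is an online algorithm with $N=1$. The lower bound therefore follows from the bound $\bar\Err_{\mathrm{st}}(\Ts)\gtrsim\Ts^{2n/(5n-2)}$ proved above.

For the upper bound, restart on the blocks $[a,a+\ell)$, where $\ell=\Ts^{1/5}$ and $a=0,\ell,2\ell,\dots$. Each block has at most $q=2\ell/\Ts$ periods. With step size $\Delta/\sqrt{(L^2+\sigma^2)q}$, projected stochastic gradient descent has expected regret at most $\Delta\sqrt{(L^2+\sigma^2)q}$ on a block against any fixed point \citep{Zinkevich}.

Compare with a minimizer $\y_a$ at time $a$. On the first block, $\Gamma(\y_0;t)\le2C\ell$. On the others, Lemma~\ref{lem:concave}(ii) and (iii) give $\Gamma(\y_a;t)\le\omega_\ell(a)+C\ell^2/4$. By Lemma~\ref{lem:concave}(i), these bounds sum to $O(C\ell)$ over the $O(1/\ell)$ blocks. The dynamic regret is thus $O(\sqrt q/\ell+q\ell)=O(\Ts^{-3/5})$. \endstatement


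\end{document}
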